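# Identifying Nonlinear Mixing and Hidden Layers from Cause–Effect Pairs using Lipschitz Cascade Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A cause usually reaches its effect through hidden variables, and the effect is usually seen through sensors that mix and distort it. We study a post-nonlinear causal model in which the cause drives an unknown number of hidden vector-valued layers. Each layer is a nonlinear function of the previous one plus independent noise, and the last is observed through an arbitrary injective map. We assume that the input to the first layer has full support and that the maps between layers are Lipschitz and onto. Each noise vector is sub-Gaussian, has a nonsingular Gaussian summand, and has a characteristic function bounded below in modulus by a Gaussian.

We show that the joint distribution of cause and effect then determines the last layer up to an affine map, in any dimension and at any depth. Among models with bi-Lipschitz maps that satisfy a regularity condition, it determines the number of layers, every mechanism and every noise distribution, up to one affine map per layer. We prove that this condition holds generically, and verify it for two explicit classes. Finally, a bi-Lipschitz model can hold in the opposite direction only if the last layer is Gaussian.

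**Keywords:** causal discovery, hidden mediators, sensor distortion, nonlinear independent component analysis, deep latent variable models

## 1. Introduction

When two observed quantities are dependent, one would like to know which drives the other, and by what mechanism. Functional causal models answer the first question by restricting how noise enters the effect (Shimizu et al., 2006; Hoyer et al., 2009). Zhang and Hyvärinen (2010) argued that such a model must also allow for the sensor. They proposed the post-nonlinear (PNL) model and studied it as a constrained problem of nonlinear independent component analysis (ICA). For smooth scalar models, its non-identifiable cases were listed by Zhang and Hyvärinen (2009).

The PNL model describes one noisy step seen through one sensor, and two such steps in succession do not generally form a PNL model. Spirtes and Zhang (2016) raised the resulting problem of indirect causes. Cai et al. (2019) introduced cascades of additive noise models and derived a Fourier condition that a backward model must satisfy. Sensors that mix several variables create a second difficulty, since nonlinear ICA is not identifiable (Hyvärinen and Pajunen, 1999). Known remedies use sources that are independent, or form an exponential family, given an auxiliary variable (Hyvärinen et al., 2019; Khemakhem et al., 2020), or Gaussian mixtures with piecewise affine mixing (Kivva et al., 2022). Several hidden layers have been identified under restrictions on the graph between them (Kong et al., 2023; Lee and Gu, 2025).

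In this paper we treat hidden steps and nonlinear mixing together. The model has an unknown number of fully connected, continuous hidden layers, and an arbitrary injective sensor. We need three assumptions, stated in Section 2: the cause excites the whole first layer, the mechanisms between layers are Lipschitz and onto, and the noise has Gaussian-type tails and smoothness. Under them we prove the following.

1. The sensor is identifiable up to an affine map, with no genericity condition (Theorem 1).
2. Unless the last layer is Gaussian, no model with bi-Lipschitz mechanisms holds in the opposite direction, whatever its depth (Theorem 2).
3. Among regular models with bi-Lipschitz mechanisms, the depth and all hidden layers are identifiable up to affine maps (Theorem 3). Regularity is generic (Proposition 1).

The third result has no noiseless analogue, because a composition of arbitrary invertible maps can be split anywhere. The noise marks where one mechanism ends and the next begins.

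## 2. Proposed Causal Model

Let $x_1$ and $x_2$ be observed random vectors. Put $z_0=x_1$ and suppose that

$$s_j=f_j(z_{j-1}),\qquad z_j=s_j+e_j\quad (j=1,\dots,k),\qquad x_2=g(z_k), \tag{1}$$

where $z_j\in\mathbb R^{d_j}$ and $x_1,e_1,\dots,e_k$ are mutually independent. We call $s_j$ the signal and $e_j$ the disturbance of layer $j$, and $g$ the sensor. The depth, dimensions, functions and disturbance distributions are all unknown. For $k=d_1=1$, Eq. 1 has the PNL form. With Gaussian disturbances it is a conditional, nonparametric version of the deep latent Gaussian model of Rezende et al. (2014).

A mean-zero disturbance $e$, and its density $q$, are called *admissible* if:

- $e=\sigma\varepsilon+e'$, where $\sigma>0$, $\varepsilon$ is standard Gaussian, and $e'$ is independent of $\varepsilon$;
- $\hat q(\xi)=Ee^{i\xi\cdot e}$ satisfies $|\hat q(\xi)|\ge ce^{-C|\xi|^2}$ for some $c,C>0$;
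- $E\exp(c|e|^2)<\infty$ for some $c>0$.

The first two conditions are a form of the supersmoothness used in deconvolution (Fan, 1991). All three hold for finite mixtures of centered nonsingular Gaussians. After centering, they hold for a nonsingular Gaussian plus any independent bounded vector with an atom of mass above $1/2$. They also hold for vectors with independent admissible components.

We call Eq. 1 a *cascade* from $x_1$ to $x_2$ when the following hold.

**A1.** The sensor $g$ is Borel and injective, $f_1$ is Borel, and the support of $s_1$ is $\mathbb R^{d_1}$.

**A2.** The mechanisms $f_2,\dots,f_k$ are Lipschitz and onto.

**A3.** Every $e_j$ is admissible.

The cascade is *invertible* if $f_2,\dots,f_k$ are bi-Lipschitz bijections. All layers then have the same dimension $d$. We never require $f_1$ to be invertible.

Two cascades of equal depth are *equivalent* if there are invertible affine maps $A_j$, with linear parts $L_j$, such that

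$$\tilde f_1=A_1\circ f_1\ \text{a.s.},\qquad \tilde f_j\circ A_{j-1}=A_j\circ f_j\ \ (j\ge2),\qquad \tilde e_j\overset{d}{=}L_je_j,\qquad \tilde g\circ A_k=g\ \text{a.e.}$$

This is the change of hidden coordinates $\tilde z_j=A_jz_j$, which no data can detect.

## 3. Identifiability

### 3.1 Relation to nonlinear ICA

Recovering $z_k$ from $x_2$ is a nonlinear unmixing problem, with the cause as auxiliary variable. If $k=1$ and $e_1$ is Gaussian, the conditional distributions of $z_k$ form an exponential family. Two such models can be compared by the argument of Khemakhem et al. (2020). For $k\ge2$ the conditional density is an integral over unknown hidden layers. In general it neither factorizes nor lies in a finite-dimensional exponential family.

We use a different property. Because of the last disturbance, the conditional characteristic function of $z_k$ decays like a Gaussian, uniformly in the cause. We will show that only affine coordinates have this property. The main task is to show that the earlier layers cannot produce such decay in wrong coordinates.

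Throughout, $\varphi$ is the standard Gaussian density in the dimension at hand, and $f_\#\mu$ is the image of a measure $\mu$. We write $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_1$ for the $L^1$ or total variation norm. The positive constants $c,C,\theta$ may depend on the models and may change from line to line. The product $\zeta\cdot z$ is bilinear, also for complex vectors.

We use three standard facts.

**F1.** A nonzero entire function on $\mathbb C^m$ is nonzero almost everywhere on $\mathbb R^m$. A nonzero meromorphic function has an integer order along each irreducible complex hypersurface (a point, if $m=1$). If all these orders vanish, it equals $e^W$ with $W$ entire.

**F2.** If $F$ is entire, the mean of $\log|F|$ over a sphere is at least its value at the center.

**F3.** A harmonic function whose mean absolute value on concentric spheres of radius $R$ is $O(R^p)$ is a polynomial of degree at most $p$.

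The Gaussian summand makes an admissible density $q$ entire, with $|q(\zeta)|\le Ce^{C|\operatorname{Im}\zeta|^2}$. For the same reason, $q*u$ is entire for every bounded $u$.

### 3.2 Loss of information in a cascade

Let $u$ range over complex Borel functions with $|u|\le1$, and $\mu$ over complex measures with $\|\mu\|_1\le1$. For nonnegative quantities depending on $u$ or $\mu$, write $a\preceq b$ if $a\le Cb^\theta$ uniformly over this range. This relation is transitive.

The next lemma rests on the observation that a Gaussian-smoothed function of size $\delta$ varies at frequencies of order at most $\sqrt{\log(1/\delta)}$. A Lipschitz map changes this frequency only by a constant factor. Bounding decay through a frequency is an idea from backward uniqueness for evolution equations (Agmon and Nirenberg, 1967).

**Lemma 1 (One layer)** *Let $q$ and $q'$ be admissible densities on spaces for which the expressions below are defined.*

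*(a) $\|q*u\|_\infty\preceq\|q'*u\|_\infty$ and $\|q*\mu\|_1\preceq\|q'*\mu\|_1$.*

*(b) If $f$ is Lipschitz and onto, then $\|q*u\|_\infty\preceq\|q'*((q*u)\circ f)\|_\infty$.*

*(c) If $f$ is a bi-Lipschitz bijection, then $\|q*\mu\|_1\preceq\|q'*f_\#(q*\mu)\|_1$.*

**Proof.** In each dimension $d$, fix a real even Schwartz function $\kappa$ with $\hat\kappa=1$ for $|\xi|\le1$ and $\hat\kappa=0$ for $|\xi|\ge2$. Put $\kappa_R(z)=R^d\kappa(Rz)$ for $R\ge1$, and let $\|\cdot\|$ denote either norm. Since $\int\kappa=1$,

$$\|w-\kappa_R*w\|\le CR^{-1}\|\nabla w\|,\qquad \|\nabla(\kappa_R*w)\|\le CR\|w\|. \tag{2}$$

The $L^1$ norm of a kernel is bounded by a constant times the sum of the $L^1$ norms of the derivatives, of orders $0$ to $d+1$, of its Fourier transform. Apply this to the transform $\hat\kappa(\xi/R)/\widehat{q'}(\xi)$. The derivatives of $\widehat{q'}$ are bounded, and $|\widehat{q'}|\ge ce^{-CR^2}$ for $|\xi|\le2R$. Hence

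$$\|\kappa_R*w\|\le e^{CR^2}\|q'*w\|. \tag{3}$$

Let $v=q*u$ or $v=q*\mu$. Applying the same kernel bound to $(1-\hat\kappa(\xi/R))e^{-\sigma^2|\xi|^2/2}$, and to its products with the coordinates of $\xi$, gives

$$\|v-\kappa_R*v\|+\|\nabla(v-\kappa_R*v)\|\le Ce^{-cR^2}. \tag{4}$$

We may assume that $\delta=\|v\|\in(0,1]$. Put $\rho=(1+\log(1/\delta))^{1/2}$. Every cutoff $R$ below is a sufficiently large constant multiple of $\rho$, so that $e^{CR^2}\le C'\delta^{-C'}$. An inequality $\delta\le Ce^{CR^2}b$ therefore implies $\delta\preceq b$.

Choose $R$ so that the right side of Eq. 4 is at most $\delta/2$. In the function case,

$$\delta/2\le\|\kappa_R*v\|\le\|\kappa_R*u\|\le e^{CR^2}\|q'*u\|,$$

and the measure case is identical. This proves (a). With the same $R$, Eqs. 2 and 4 give

$$\|\nabla v\|\le C\rho\delta. \tag{5}$$

For (b), put $w=v\circ f$. Since $f$ is onto, $\|w\|_\infty=\delta$. By Eq. 5, $w$ has Lipschitz constant at most $C\rho\delta$. By Eq. 2 we can choose $R$ with $\|w-\kappa_R*w\|_\infty\le\delta/2$. Then Eq. 3 gives $\delta/2\le e^{CR^2}\|q'*w\|_\infty$.

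For (c), take $R$ as in (a), and choose $\chi$ with $|\chi|\le1$ and

$$\int\chi\,(\kappa_R*v)=\|\kappa_R*v\|_1\ge\delta/2.$$

Put $\psi=(\kappa_R*\chi)\circ f^{-1}$ and $\nu=f_\#v$. Then $\int\psi\,d\nu\ge\delta/2$, $\|\nu\|_1=\delta$ and $\|\psi\|_\infty\le C$, and $\psi$ has Lipschitz constant at most $CR$. Choose a constant multiple $R'$ of $R$ with $\|\psi-\kappa_{R'}*\psi\|_\infty\le1/4$. Then

$$\frac\delta4\le\Big|\int(\kappa_{R'}*\psi)\,d\nu\Big|\le C\|\kappa_{R'}*\nu\|_1\le Ce^{CR'^2}\|q'*\nu\|_1.\qquad\blacksquare$$

It follows that, up to a power, a whole cascade loses no more than a single Gaussian convolution.

**Lemma 2 (All layers)** *(a) In any cascade, for every $j$,*

$$\|\varphi*u\|_\infty\preceq\operatorname{ess\,sup}\big|E[u(z_j)\mid x_1]\big|.$$

*(b) In an invertible cascade, let $K$ be the Markov kernel from $s_1$ to $z_k$, and let $\mu K=\int K(t,\cdot)\,\mu(dt)$. Then $\|\varphi*\mu\|_\infty\preceq\|\mu K\|_1$.*

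**Proof.** For (a), put $u_j=u$, $v_i(s)=Eu_i(s+e_i)$ and $u_{i-1}=v_i\circ f_i$. All these functions are bounded by one, and each $-e_i$ is admissible. Lemma 1(a,b) gives

$$\|\varphi*u\|_\infty\preceq\|v_j\|_\infty\preceq\dots\preceq\|v_1\|_\infty.$$

Now $E[u(z_j)\mid x_1]=v_1(s_1)$. Since $v_1$ is continuous and $s_1$ has full support, the essential supremum equals $\|v_1\|_\infty$.

For (b), let $q_i$ be the density of $e_i$. Put $\nu_1=q_1*\mu$ and $\nu_i=q_i*(f_i)_\#\nu_{i-1}$, so that $\nu_k=\mu K$. Write $\varphi=\gamma*\gamma$ with $\gamma$ a centered Gaussian density. By Lemma 1(a,c),

$$\|\varphi*\mu\|_\infty\le C\|\gamma*\mu\|_1\preceq\|\nu_1\|_1\preceq\dots\preceq\|\nu_k\|_1.\qquad\blacksquare$$

In particular, for bounded continuous $u$,

$$E[u(z_j)\mid x_1]=0\ \text{a.s.}\quad\Longrightarrow\quad u=0. \tag{6}$$

The same holds with $s_j$ in place of $z_j$, by A1 if $j=1$ and because $f_j$ is onto otherwise. Eq. 6 is a completeness property, as used for instrumental variables (Newey and Powell, 2003). Lemma 2 makes it quantitative.

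### 3.3 Identifiability of the sensor

The second tool says that Gaussian decay of Fourier transforms forces a map to be affine. It is similar in spirit to the theorem of Beurling and Helson (1953). Its use of entire functions of order two follows Cramér (1936).

**Lemma 3 (Rigidity)** *Let $\eta$ be a nonzero positive Borel measure on $\mathbb R^m$, and let $\omega:\mathbb R^m\to\mathbb R^d$ be Borel. Suppose that the measures $\eta_a(dy)=\varphi(\omega(y)-a)\,\eta(dy)$ are finite and satisfy*

$$|\hat\eta_a(\xi)|\le Ce^{-c|\xi|^2}\qquad(a\in\mathbb R^d,\ \xi\in\mathbb R^m).$$

*Then $\eta$ is equivalent to Lebesgue measure, and $\omega$ agrees almost everywhere with an affine map.*

**Proof.** By Fourier inversion, $\eta_a$ has an entire density $F_a$, with $|F_a(y)|\le Ce^{C|y|^2}$ on $\mathbb C^m$ uniformly in $a$. By F1, $F_0>0$ almost everywhere on $\mathbb R^m$. Since $\eta$ and $\eta_0$ have the same null sets, the first claim follows. Moreover,

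$$F_a=e^{a\cdot\omega-|a|^2/2}F_0\quad\text{a.e. on }\mathbb R^m.$$

Fix a unit vector $a$. The meromorphic function $U=e^{1/2}F_a/F_0$ equals $e^{a\cdot\omega}$ almost everywhere on $\mathbb R^m$. For every integer $n$, the identity

$$F_0U^n=e^{n^2/2}F_{na} \tag{7}$$

holds almost everywhere on $\mathbb R^m$, and hence on $\mathbb C^m$. If $U$ had nonzero order along a hypersurface, the left side would have a pole for some $n$. Thus $U=e^W$ with $W$ entire.

Taking absolute values in Eq. 7 gives

$$n\operatorname{Re}W(y)-n^2/2\le C(1+|y|^2)-\log|F_0(y)|.$$

At each $y$, choose $n$ nearest to $\operatorname{Re}W(y)$. The left side is then at least $(\operatorname{Re}W(y))^2/2-1/8$. Average over the sphere of radius $R$ about a point where $F_0\ne0$. By F2, the mean of $(\operatorname{Re}W)^2$ is $O(R^2)$, so $\operatorname{Re}W$ is affine by F3. Finally, $a\cdot\omega=\operatorname{Re}W$ almost everywhere on $\mathbb R^m$. Let $a$ run through a basis. $\blacksquare$

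**Theorem 1 (Identifiability of the sensor)** *Suppose that $(x_1,x_2)$ follows a cascade, so that A1–A3 hold. Let $y=G(x_2)\in\mathbb R^m$, where $G$ is Borel and is injective on a Borel set of probability one. Then*

$$\operatorname{ess\,sup}\big|E[e^{i\xi\cdot y}\mid x_1]\big|\le Ce^{-c|\xi|^2}\qquad(\xi\in\mathbb R^m) \tag{8}$$

*holds for some $c,C>0$ if and only if $m=d_k$ and $y$ is almost surely an invertible affine function of $z_k$.*

**Proof.** If $y=Lz_k+b$ with $L$ invertible, the left side of Eq. 8 is at most $|\hat q_k(L^T\xi)|$, which has Gaussian decay.

Conversely, assume Eq. 8 and put $H=G\circ g$. Since $z_k$ has a positive density, $H$ is injective on a Borel set of full Lebesgue measure. By the Lusin–Souslin theorem it has a Borel left inverse $\omega$ there. Lemma 2(a), applied to $u=e^{i\xi\cdot H}$, gives

$$\sup_a\Big|\int e^{i\xi\cdot H(z)}\varphi(z-a)\,dz\Big|\le Ce^{-c|\xi|^2}.$$

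This is the hypothesis of Lemma 3, with $\eta$ the image of Lebesgue measure under $H$. Hence $z_k=My+b$ almost surely, for some matrix $M$ and vector $b$, and $H(Mw+b)=w$ for Lebesgue-almost every $w\in\mathbb R^m$.

The matrix $M$ is onto because $z_k$ has a density. If $Mv=0$, then $w+v=H(Mw+b)=w$ for almost every $w$, so $v=0$. $\blacksquare$

Consider any competing explanation $x_2=\tilde g(\tilde s+\tilde\varepsilon)$, where $\tilde g$ is Borel and injective and $\tilde\varepsilon$ is nonsingular Gaussian and independent of $(x_1,\tilde s)$. Then $\tilde g^{-1}(x_2)$ satisfies Eq. 8, however $\tilde s$ was generated. So $\tilde g$ equals $g$ almost everywhere, up to an affine change of argument. Every cascade from $x_1$ to $x_2$ is such an explanation.

For example, let a hidden process obey $z_{t+1}=f(z_t)+e_{t+1}$, with $f$ Lipschitz and onto and with independent admissible disturbances. Suppose that $g(z_t)$ is recorded only every $k$ steps. Two successive records, taken after time zero, form a cascade. Theorem 1 therefore identifies $g$ without knowledge of $k$. Subsampling of linear, directly observed processes was studied by Gong et al. (2015).

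### 3.4 Identifiability of the causal direction

**Theorem 2 (Identifiability of the direction)** *Suppose that $(x_1,x_2)$ follows a cascade from $x_1$ to $x_2$, and also an invertible cascade from $x_2$ to $x_1$ of any depth and dimension. Then $z_k$, $s_k$ and $e_k$ are Gaussian. If the forward cascade is invertible, then $f_1(x_1)$ is Gaussian as well.*

**Proof.** Mark the backward cascade with tildes, and let $l$ be its depth. The variables $z_k$ and $\tilde s_1$ are functions of $x_2$, with $\tilde s_1=h(z_k)$ for $h=\tilde f_1\circ g$. The variable $\tilde z_l$ is a function of $x_1$. Let $p$ be the density of $z_k$.

We first show that $h$ is affine. Define $\mu_\xi(B)=E[e^{i\xi\cdot z_k}1_B(\tilde s_1)]$. The backward model gives

$$(\mu_\xi\tilde K)(B)=E[e^{i\xi\cdot z_k}1_B(\tilde z_l)].$$

Conditioning on $x_1$ in the forward model shows that $\|\mu_\xi\tilde K\|_1\le|\hat q_k(\xi)|\le e^{-c|\xi|^2}$. By Lemma 2(b),

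$$\sup_a\Big|\int e^{i\xi\cdot z}\varphi(h(z)-a)\,p(z)\,dz\Big|\le Ce^{-c|\xi|^2}.$$

Lemma 3 now gives $h(z)=Mz+b$ almost everywhere.

Next we show that $p$ has no complex zeros. For a Borel set $B$, the density of $z_k$ on the event $\{x_1\in B\}$ is the entire function

$$p_B(\zeta)=E[1_B(x_1)\,q_k(\zeta-s_k)].$$

In the backward model, $P(x_1\in B\mid x_2)=V_B(\tilde s_1)$. Here $V_B$ is a bounded function convolved with an admissible density, so it is entire. Therefore

$$p_B(\zeta)=p(\zeta)\,V_B(M\zeta+b)$$

almost everywhere on the real space, and hence for all complex $\zeta$.

If $p(\zeta)=0$, then $p_B(\zeta)=0$ for every $B$, which means that $E[q_k(\zeta-s_k)\mid x_1]=0$. The function $s\mapsto q_k(\zeta-s)$ is bounded and continuous, and it is not identically zero by F1. This contradicts Eq. 6 for $s_k$.

Thus $p=e^W$ with $W$ entire and $\operatorname{Re}W(\zeta)\le C(1+|\zeta|^2)$. By the mean value property and F3, $W$ has degree at most two. So $z_k$ is Gaussian. Independent summands of a Gaussian vector are Gaussian (Cramér, 1936), which gives the claim for $s_k$ and $e_k$.

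If both cascades are invertible, exchange their roles. Then $\tilde z_l$ is Gaussian and $s_1$ is an affine function of it. $\blacksquare$

Among invertible cascades, the direction is thus identifiable whenever at most one of $f_1(x_1)$ and $e_k$ is Gaussian. This is the condition proposed by Zhang and Hyvärinen (2010) for one scalar layer. It is insufficient for unrestricted noise (Zhang and Hyvärinen, 2009), but for admissible noise it suffices at every depth and in every dimension.

For $d\ge2$ the exception includes nonlinear models. Let $\Theta$ rotate a fixed coordinate plane through an angle that is a smooth, nonzero, compactly supported function of $|z|$. Such maps preserve the standard Gaussian distribution (cf. Hyvärinen and Pajunen, 1999). Take $x_1$ standard Gaussian, $0<\alpha<1$, and

$$z_j=\alpha\,\Theta(z_{j-1})+\sqrt{1-\alpha^2}\,\varepsilon_j.$$

Then $\Theta(z_{j-1})-\alpha z_j$ is Gaussian and independent of $z_j,\dots,z_k$. The variables $\Theta(z_{k-1}),\dots,\Theta(z_0)$ are therefore the layers of an invertible backward cascade.

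## 4. Method for Identification

We recover the hidden layers one at a time, starting from the effect. The first step undoes the sensor by Theorem 1. The second step removes the last disturbance. What remains is a shorter cascade whose sensor is $f_k$, and the two steps are repeated.

### 4.1 A two-step method

The second step needs a condition which prevents noise from passing unchanged through a mechanism. Call a continuous function $F:\mathbb R^d\to\mathbb R$ *transparent* if, for some $c,C>0$,

$$\|\varphi*e^{i\lambda F}\|_\infty\le Ce^{-c\lambda^2}\qquad(\lambda\in\mathbb R).$$

Nonconstant affine functions are transparent. Also define

$$M_j(\zeta,t)=E[e^{\zeta\cdot s_j}\mid s_1=t]\qquad(\zeta\in\mathbb C^d,\ t\in\mathbb R^d),$$

where the expectation is computed by starting Eq. 1 at $s_1=t$. By A2 and A3, $M_j$ is entire in $\zeta$ and continuous in $t$.

**Definition 1** *An invertible cascade is regular if the following hold for every $j\ge2$.*

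**R1.** *The vectors $\xi$ for which $\xi\cdot f_j$ is not transparent are dense in $\mathbb R^d$.*

**R2.** *There is no complex hypersurface on which $M_j(\cdot,t)$ vanishes for all $t$.*

R2 is the analogue of the condition of no common zeros in blind multichannel deconvolution (Xu et al., 1995). It will determine each disturbance up to a Gaussian factor, and R1 will determine that factor. Section 5 shows that both conditions are generic.

**Theorem 3 (Identifiability of all layers)** *Two regular invertible cascades from $x_1$ to $x_2$ that give the same joint distribution have the same dimension and the same depth, and are equivalent.*

**Proof.** Let the depths be $k$ and $l$, and mark the second cascade with tildes.

*Step 1: the sensor.* By Theorem 1 the dimensions agree, and $\tilde g^{-1}(x_2)$ is an invertible affine function of $g^{-1}(x_2)$. Change the coordinates of the last layer of the second cascade accordingly. This preserves regularity, and gives $\tilde g=g$ almost everywhere and $(x_1,z_k)\overset d=(x_1,\tilde z_l)$.

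*Step 2: the disturbance.* Let $Q(\zeta)=Ee^{\zeta\cdot e_k}$ and $\tilde Q(\zeta)=Ee^{\zeta\cdot\tilde e_l}$. Both are entire and bounded by $Ce^{C|\zeta|^2}$. For all $x$ in a set of probability one,

$$M_k(\zeta,f_1(x))\,Q(\zeta)=\tilde M_l(\zeta,\tilde f_1(x))\,\tilde Q(\zeta)\qquad(\zeta\in\mathbb C^d). \tag{9}$$

The images of this set under $f_1$ and $\tilde f_1$ are dense by A1.

Suppose that $\tilde Q$ vanishes to higher order than $Q$ along an irreducible hypersurface. By Eq. 9 and continuity, $M_k(\cdot,t)$ vanishes there for every $t$. This contradicts R2 if $k\ge2$, and it contradicts $M_1(\zeta,t)=e^{\zeta\cdot t}$ if $k=1$. By symmetry the orders agree along every hypersurface. Hence $Q=e^W\tilde Q$, with $W$ entire and $W(0)=0$.

On the sphere of radius $R$ about the origin, $\log|Q|$ is at most $C(1+R^2)$ and has nonnegative mean by F2. Its mean absolute value is therefore $O(R^2)$, and the same is true of $\log|\tilde Q|$. By F3, $W$ is a polynomial of degree at most two. The disturbances have mean zero, so

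$$W(\zeta)=\tfrac12\zeta^T\Delta\zeta,\qquad \Delta=\operatorname{Cov}(e_k)-\operatorname{Cov}(\tilde e_l).$$

Setting $\zeta=i\lambda\xi$ in Eq. 9 gives

$$\big|E[e^{i\lambda\xi\cdot\tilde s_l}\mid x_1]\big|\le\exp(-\lambda^2\xi^T\Delta\xi/2).$$

Suppose that the open set $\{\xi:\xi^T\Delta\xi>0\}$ is nonempty. If $l=1$, the left side equals one, which is a contradiction. If $l\ge2$, Lemma 2(a) at layer $l-1$ shows that $\xi\cdot\tilde f_l$ is transparent for every $\xi$ in this set, contrary to R1. So $\Delta$ is negative semidefinite, and by symmetry $\Delta=0$. We conclude that

$$e_k\overset d=\tilde e_l,\qquad (x_1,s_k)\overset d=(x_1,\tilde s_l).$$

*Repetition.* The signal $s_k$ is a function of $x_1$ exactly when $k=1$. Indeed, for $k\ge2$ it is an injective function of $z_{k-1}$, which has a conditional density. Thus $k=1$ if and only if $l=1$, and in that case $f_1=\tilde f_1$ almost surely.

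Otherwise, the common distribution of $(x_1,s_k)$ and $(x_1,\tilde s_l)$ is given by two regular invertible cascades. Their depths are $k-1$ and $l-1$, and their sensors are $f_k$ and $\tilde f_l$. By induction they have equal depth and are equivalent. In particular, $\tilde f_k\circ A_{k-1}=f_k$ almost everywhere, and hence everywhere by continuity. Undoing the change of coordinates in Step 1 completes the proof. $\blacksquare$

Linear ICA resolves the remaining affine maps.

**Corollary 1 (Identifiability of the hidden graph)** *In Theorem 3, suppose also that every disturbance of both cascades has independent components, at most one of them Gaussian. Then each $A_j$ consists of a permutation, scalings and shifts. The directed graph recording which coordinates of $z_{j-1}$ enter each coordinate of $f_j$, for $j\ge2$, is therefore identified up to relabeling within layers.*

**Proof.** Suppose that a vector has independent nondegenerate components of finite variance, at most one of them Gaussian. An invertible matrix that maps it to a vector with independent components is a scaled permutation (Comon, 1994). Apply this to $\tilde e_j\overset d=L_je_j$. $\blacksquare$

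### 4.2 Practical considerations

Neither regularity condition can be omitted. Suppose that $f_k(z+\lambda v)=f_k(z)+\lambda v'$ for all $z$ and $\lambda$, with $v\ne0$. A small Gaussian summand along $v$ can then be removed from $e_{k-1}$ and added along $v'$ to $e_k$, without changing the observed distribution. This happens even with Gaussian disturbances, for which R2 is automatic (Section 5). For the same reason, an affine layer can be inserted in any cascade. Theorem 3 must therefore compare regular cascades with regular ones.

For R2, take $d=1$, $k=2$ and $f_2(z)=z+\frac12\sin z$. This mechanism satisfies R1 by Lemma 3. Since $f_2(z+2\pi)=f_2(z)+2\pi$, a summand $2\pi B$ with $B\sim\mathrm{Bernoulli}(1/4)$ can be moved from $e_1$ to $e_2$. The change of means is absorbed by the mechanisms.

The method operates on exact distributions. The exponent obtained in Lemma 2 decreases with depth, and we give no finite-sample guarantee. The last layer is recovered for each observation. For the earlier layers, what is identified is their joint distribution with the observed variables, together with their structural equations.

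## 5. Results on Regularity

**Proposition 1 (Regular cascades)** *An invertible cascade is regular in each of the following cases.*

*(i) Each $f_j$, $j\ge2$, is not affine but agrees with an affine map outside a bounded set.*

*(ii) The disturbances are Gaussian, and each $f_j$, $j\ge2$, has the form $S_j\circ\ell_\alpha\circ T_j$. Here $S_j,T_j$ are invertible affine maps, and $\ell_\alpha$ applies the leaky rectifier $s\mapsto\max(s,\alpha s)$, $0<\alpha<1$, to every coordinate.*

*(iii) The cascade is a generic perturbation of an arbitrary invertible cascade, in the following sense. Fix $r=2d+1$ linearly independent, compactly supported Lipschitz functions $b_i:\mathbb R^d\to\mathbb R$. Replace each $f_j$, $j\ge2$, by $f_j+\sum_{i=1}^r b_iv_{ji}$. The result is regular for Lebesgue-almost every sufficiently small choice of the vectors $v_{ji}\in\mathbb R^d$.*

**Proof.** We first show that *two transparent functions $F,F'$ which agree outside a bounded set are equal.* For each $a$, the signed measure

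$$F_\#\varphi(\cdot-a)-F'_\#\varphi(\cdot-a)$$

has compact support. Its Fourier transform has Gaussian decay, so it has an entire density and must vanish. Thus $\varphi*(e^{i\lambda F}-e^{i\lambda F'})=0$ for all $\lambda$, and $F=F'$.

*(i)* Let $T_j$ be the affine map with which $f_j$ agrees outside a bounded set. It is invertible because $f_j$ is bi-Lipschitz. If $\xi\ne0$ and $\xi\cdot f_j$ is transparent, then $\xi\cdot(f_j-T_j)\equiv0$ by the observation above. These $\xi$ lie in a proper subspace, so R1 holds.

For R2, let $\mathcal C$ be the class of functions $\beta e^{\tau\cdot z}+w(z)$, where $\beta\in\mathbb C$, $\tau\in\mathbb C^d$, and $w$ is continuous, not identically zero, and of Gaussian decay. No member of $\mathcal C$ is zero, because an exponential does not have Gaussian decay.

Convolution with an admissible density $q$ multiplies the exponential by a constant and replaces $w$ by $q*w$. This function has Gaussian decay and is analytic. It is nonzero because $\hat q$ has no real zeros. Composing the result with $f_i$ gives a multiple of an exponential plus a continuous remainder, which equals $(q*w)\circ T_i$ outside a bounded set. By analyticity this remainder is nonzero. So both convolution, and convolution followed by composition, preserve $\mathcal C$.

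Now $e^{\zeta\cdot f_j}\in\mathcal C$ unless $\zeta\cdot(f_j-T_j)$ takes all its values in $2\pi i\mathbb Z$. By continuity, the latter means that $\zeta\cdot(f_j-T_j)\equiv0$. The function $M_j(\zeta,\cdot)$ is obtained from $e^{\zeta\cdot f_j}$ by the operations just described. Hence the common zeros of the functions $M_j(\cdot,t)$ lie in a proper complex linear subspace. A hypersurface of common zeros would have to be that whole subspace, which is impossible since $M_j(0,t)=1$.

*(ii)* Gaussian convolution is injective on continuous functions of at most exponential growth, by uniqueness of the Laplace transform. Composition with a Lipschitz surjection is also injective on them, and both operations preserve this growth. Thus $M_j(\zeta,\cdot)\not\equiv0$ for every $\zeta$. This proves R2 whenever the disturbances are Gaussian.

By Lemma 1(a), transparency is unaffected by an invertible affine change of argument. It therefore suffices to check R1 for $\ell_\alpha$. In one dimension, integration by parts gives

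$$\int e^{i\lambda\max(s,\alpha s)}\varphi(s)\,ds=\frac{i\varphi(0)(1-1/\alpha)}{\lambda}+O(\lambda^{-2})\qquad(|\lambda|\to\infty).$$

If all coordinates of $\xi$ are nonzero, then $|(\varphi*e^{i\lambda\xi\cdot\ell_\alpha})(0)|$ is of order $|\lambda|^{-d}$. So $\xi\cdot\ell_\alpha$ is not transparent.

*(iii)* Small Lipschitz perturbations of a bi-Lipschitz bijection are bi-Lipschitz bijections. Fix $j$ and the perturbations of the earlier layers. Write $v=(v_1,\dots,v_r)$ for the parameters of layer $j$, and $f^v=f_j+\sum_ib_iv_i$.

Fix $\xi\neq0$. If $\xi\cdot f^v$ and $\xi\cdot f^{v'}$ are both transparent, they are equal, so $\xi\cdot v_i=\xi\cdot v_i'$ for all $i$. The parameters that make $\xi\cdot f^v$ transparent therefore lie in a proper affine subspace. Taking a countable dense set of $\xi$ proves R1 for almost every $v$.

For R2, consider the complex analytic set

$$Z=\Big\{(\zeta,\tau)\in\mathbb C^d\times\mathbb C^r:\ E\big[e^{\zeta\cdot f_j(z_{j-1})+\sum_i\tau_ib_i(z_{j-1})}\,\big|\,s_1=t\big]=0\ \text{ for all }t\Big\}.$$

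Suppose that $(\zeta,\tau)$ and $(\zeta,\tau')$ belong to $Z$. The difference of the two integrands is a continuous, compactly supported function of $z_{j-1}$, so it vanishes by Eq. 6. The function $\sum_i(\tau_i-\tau_i')b_i$ is then continuous, compactly supported and discrete-valued, and hence zero. Thus $\tau=\tau'$. So $Z$ projects injectively to $\mathbb C^d$, and is a countable union of manifolds of real dimension at most $2d$.

If the perturbed functions $M_j(\cdot,t)$ have a common zero $\zeta$, then $\zeta\ne0$ and $(\zeta,\tau)\in Z$ with $\tau_i=\zeta\cdot v_i$. Some coordinate of $\zeta$ has nonzero real or imaginary part. These equations then determine the corresponding coordinate of each $v_i$ as a smooth function of $(\zeta,\tau)$ and the other coordinates. The exceptional $v$ are therefore covered by countably many smooth images of manifolds of dimension at most

$$2d+r(d-1)=rd-1.$$

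They form a null set in $\mathbb R^{rd}$.

In the joint parameters of all layers, the existence of a common zero with $|\zeta|\le n$ is a closed condition for each $n$. The exceptional set is thus measurable, and Fubini's theorem completes the proof. $\blacksquare$

## 6. Conclusion

We studied post-nonlinear causal models with vector-valued hidden layers and an arbitrary injective sensor. Under full support of the first signal, Lipschitz and onto mechanisms, and admissible noise, the cause–effect distribution identifies the sensor up to an affine map at any depth. It excludes every invertible backward cascade unless the last layer is Gaussian. Among regular invertible cascades, which form a generic class, it identifies all hidden layers up to affine maps. It remains open to treat causes whose signal has bounded support, to recover the layers behind non-invertible mechanisms, and to describe R1 in purely geometric terms.
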